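# Which Feedforward Graphs Avoid Over-Squashing? Cheeger-Type Inequalities for Extenders

Claude

*Autonomous unpublished manuscript*

## Abstract

In an undirected graph, expansion determines, up to a logarithmic factor, how many messages can be routed at once. We prove an analogue for *feedforward* graphs (causal masks), where ordinary expansion vanishes. Its role is played by the property that defines *extenders*: the longest path is hard to shorten by deleting nodes. We measure over-squashing by the number of bits a node must hold when each token retrieves a bit from an earlier one. Message functions are arbitrary and may depend on the retrieval pattern. If $\kappa$ is the least number such that deleting any $s$ of the $n$ nodes leaves a path through all but $\kappa s$ nodes, then the number of bits lies between $\kappa/3$ and $O(\kappa\log^4 n)$. More generally, the capacity of any feedforward graph for retrieval within possibly overlapping contexts of $m$ tokens matches the number of deletions needed to shorten its longest path to $(1\pm\varepsilon)m$, up to factors $O(\varepsilon^{-1}\log^5 n)$. For disjoint contexts, we prove the same up to factors $n^{o(1)}$ in both capacity and length.

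## 1 Introduction

Sequence models are commonly trained under a causal mask, so that information moves only from earlier tokens to later ones. Making the mask sparse saves computation, but forces distant tokens to communicate through intermediaries. When many tokens do so at once, the intermediaries may run out of room. This is *over-squashing* (Alon & Yahav, 2021; Barbero et al., 2024).

For undirected graphs, the cause is a small cut and the remedy is an expander. This leads us to ask: *which property of a feedforward graph plays the role of expansion?*

Vitvitskyi et al. (2025) proposed judging feedforward graphs by mixing time and minimax fidelity. They also pointed to the **extenders** of Csóka & Grabowski (2022), and left open how these relate to information propagation. An extender is a graph that retains a *long* path after deletions, whereas propagation calls for many *short* paths. We show that these two properties are nearly equivalent.

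- **All tokens (Theorem 4.1).** One deletion parameter, the *fragility*, determines within a factor $O(\log^4 n)$ the memory needed for every token to query any earlier token.
- **Any context length (Theorem 5.1).** The *extender profile* determines retrieval capacity within polylogarithmic factors, with a $(1\pm\varepsilon)$ slack in context length. Here contexts may overlap.
- **Disjoint contexts (Theorem 6.1).** Suppose a path of more than $D$ nodes survives every deletion of $n/\mathrm{polylog}\,n$ nodes. For fixed $\eta>0$ and large $n$, there are then disjoint contexts of at least $Dn^{-\eta}$ tokens, covering $n/\mathrm{polylog}\,n$ nodes. On them, polylogarithmic depth and width suffice to deliver the messages of *any* feedforward graph of bounded in-degree.

These are statements about what a graph allows a network to represent. The network is chosen knowing the retrieval pattern, and we make no claim about learning it.

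## 2 Motivation

The use of expanders in graph learning (Deac et al., 2022) rests on an equivalence between cuts and communication. A small cut is an obvious obstacle, and Leighton & Rao (1999) showed that it is essentially the only one. Even an undirected graph that is not an expander decomposes into well-linked pieces (Chekuri et al., 2005).

This theory does not transfer to feedforward graphs. Directed Cheeger inequalities (Lau et al., 2023) measure flow in both directions across a cut, and give zero on acyclic graphs. For general one-way demands, flows and cuts in directed graphs can differ polynomially (Chuzhoy & Khanna, 2009).

The closest earlier work concerns extenders, also known as *depth-robust graphs*. Erdős et al. (1975), Schnitger (1983), Alwen et al. (2017) and Csóka & Grabowski (2022) constructed sparse examples. The reliable spanners of Buchin et al. (2020) satisfy a strong form of the property. The usual recipe places bipartite expanders at many scales, a motif that also appears in the FS graphs of Vitvitskyi et al. (2025). The hardness of estimating depth-robustness has been studied as well (Svensson, 2012; Blocki et al., 2020).

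These constructions show that certain well-connected graphs are extenders. To our knowledge, the converse was not known: that *every* extender contains a large, well-connected structure. This converse is our main contribution.

## 3 Theoretical Foundations

A feedforward graph $\mathcal G=(\mathcal V,\mathcal E)$ has nodes $\{0,\dots,n-1\}$ and edges $(u,v)$ with $u\le v$, including all self-edges. Paths never use self-edges, and a path from $u$ to $v$ stays in the interval $[u,v]$. We assume $n\ge4$, take $\log$ to base 2, and put $\Lambda=\lfloor\log n\rfloor+1$. Implied constants are absolute unless stated otherwise.

**Extenders.** Let $\operatorname{depth}(\mathcal G)$ be the largest number of nodes on a path. The *extender profile* is

$$\operatorname{ext}(D)=\min\{|S| : S\subseteq\mathcal V,\ \operatorname{depth}(\mathcal G-S)\le D\}.$$

Extenders are graphs with $\operatorname{ext}(D)=\Omega(n)$ for large $D$. We impose no bound on degrees.

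**Contexts and Patterns.** A *context* of length $m$ is a sequence of nodes $v_1<\dots<v_m$, not necessarily consecutive. A *layout* is a nonempty finite list of contexts of equal length, called *heads*. A *slot* is a head together with one of its nodes. Every slot has its own input bit, and $N$ denotes the number of slots. In a *pattern of in-degree $d\ge1$*, each slot requests the bits of at most $d$ earlier slots in its head.

**Networks and Load.** A network assigns to node $v$ states $h_v^0,\dots,h_v^L$, which are bit strings of prescribed lengths. The state $h_v^0$ consists of the input bits at $v$. For $t\ge1$, the state $h_v^t$ is an arbitrary function of the states $h_u^{t-1}$ with $(u,v)\in\mathcal E$. The network *solves* a pattern if the states of each node always determine the bits requested there.

The *load* of a network is $\max_v\sum_t|h_v^t|$. Thus $L$ layers of width $w$ bits have load $(L+1)w$. The load of a layout is the least $\ell$ such that every pattern of in-degree 1 is solved by some network of load at most $\ell$. It may be infinite.

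We first show that a small set which shortens all paths is a bottleneck, however the messages are encoded. The decoding argument resembles the acyclic-subgraph bound in index coding (Bar-Yossef et al., 2011).

**Proposition 3.1.** *If a layout of length $m$ with $N$ slots has finite load $\ell$, then every $S\subseteq\mathcal V$ satisfies*

$$N\Big(1-\frac{\operatorname{depth}(\mathcal G-S)}{m}\Big)\le3\ell|S|.$$

*Proof.* For $v\notin S$, let $g(v)$ be the number of nodes on a longest path of $\mathcal G-S$ ending at $v$. In each head, take a maximal matching of pairs $u<v$ outside $S$ with $g(u)\ge g(v)$. Let $M$ be the total number of pairs. In each head, $g$ is strictly increasing on the unmatched nodes outside $S$. At most $\ell|S|$ slots lie in $S$, so

$$N\le2M+\ell|S|+(N/m)\operatorname{depth}(\mathcal G-S).$$

It remains to show that $M\le\ell|S|$. Let the later slot of each pair request the earlier one, and set all unrequested bits to zero. Suppose two different inputs produce the same states on $S$. Choose a slot where they differ, at a node $u$ with $(g(u),u)$ lexicographically least, and let $v$ be the node requesting it.

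The states of $v$ are determined by the states on $S$ and the inputs at nodes that reach $v$ in $\mathcal G-S$. All these nodes, including $v$, precede $u$ in the lexicographic order. So $v$ has the same states on both inputs, a contradiction. The states on $S$ therefore distinguish all $2^M$ inputs. ∎

**Flows and Lengths.** A path *enters* each of its nodes except the first. A *flow* is a nonnegative weighting of paths. Its *value* is the total weight, and its *congestion* is the largest weight entering a node.

Given lengths $x:\mathcal V\to\mathbb R_{\ge0}$, let $\operatorname{len}_x(P)$ be the sum of $x$ over the nodes that $P$ enters. Let $\operatorname{dist}_x$ be the resulting directed distance, which is infinite when there is no path. We write $x(A)=\sum_{v\in A}x(v)$ and $\|x\|=x(\mathcal V)$.

The *harmonic demand* of a context asks for flow $1/(b-a)$ from $v_a$ to $v_b$, for all $a<b$. Each node sends at most $\Lambda$ and receives at most $\Lambda$. This one demand suffices for every pattern. The weights are those of Kleinberg (2000), and the proof uses random relays as in Valiant & Brebner (1981).

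**Lemma 3.2.** *Suppose that no node has more than $s$ slots, and that the harmonic demands of all heads can be routed together with congestion $c$ on paths of at most $L$ edges. Then every pattern of in-degree $d$ is solved with $2L$ layers and load at most $s+12(d+1)c+\log n+1$.*

*Proof.* Index the slots of each head in order. For each source $a$ and scale $i$, consider the slots $b$ that request $a$ and satisfy $2^i\le b-a<2^{i+1}$. If there are any, choose one relay $w$ uniformly from $[a,a+2^i)$. Send the bit from $a$ to $w$, and from $w$ to each such $b$. Sample each nontrivial leg from the normalised flow for its endpoints. Make all choices independently.

The expected number of first legs from $a$ to $w>a$ is at most $\sum_{2^i>w-a}2^{-i}\le2/(w-a)$. The expected number of second legs from $w$ to $b$ is at most $2d/(b-w)$. Hence the number of sources whose paths enter a given node has mean at most $2(d+1)c$.

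This number is a sum of independent indicators. It reaches $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean (Mitzenmacher & Upfal, 2005, Theorem 4.4). For some outcome it is therefore below $12(d+1)c+\log n+1$ at every node.

A node at $t$ edges from a source, within the union of that source's paths, stores the source's bit in layer $t$. This defines the network. ∎

## 4 Fragility: When Every Token Takes Part

We begin with the layout whose only head is $\mathcal V$. Write $\ell(\mathcal G)$ for its load. The **fragility** of $\mathcal G$ is the least $\kappa$ such that

$$\operatorname{depth}(\mathcal G-S)\ge n-\kappa|S|\qquad\text{for all }S\subseteq\mathcal V.$$

It is at least 1. It is infinite exactly when some edge $(v,v+1)$ is missing, in which case $\ell(\mathcal G)$ is infinite too.

### 4.1 Fully and Locally Connected Graphs

The fully connected graph has $\kappa=1$. A sliding window of width $w<n$ has $\kappa\ge n/(2w)$, as deleting $w$ consecutive central nodes halves its depth.

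Sparse graphs can do well. The one-dimensional reliable spanners of Buchin et al. (2020) have $O(n\log n)$ edges and $\kappa=O(1)$.

### 4.2 A Cheeger-Type Inequality

Informally, low fragility forces every interval to contain a *hub*: a node that is close to many nodes before it and many nodes after it. Hubs of adjacent intervals must be close to each other, or a small cut would separate them. Chaining hubs across scales then connects any two tokens. Formally, we prove the following.

**Theorem 4.1.** *Every feedforward graph of finite fragility $\kappa$ satisfies*

$$\kappa/3\ \le\ \ell(\mathcal G)\ \le\ O(\kappa\log^4n).$$

*Moreover, every pattern of in-degree $d$ on $\mathcal V$ is solved with load $O(d\kappa\log^4n)$ and $O(\kappa\log^3n)$ layers.*

The lower bound is Proposition 3.1 with $N=m=n$. The upper bounds are proved in Appendix B.

### 4.3 Discussion About Mixing Time and Fidelity

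The two measures of Vitvitskyi et al. (2025) can miss a severe bottleneck. Let $n=2m-1$, and join two fully connected graphs of $m$ nodes by identifying the last node of one with the first node of the other. Deleting this node shows that $\kappa\ge m$, so the load is linear in $n$.

Yet the mixing time is $O(\log n)$, because the forward walk halves its expected distance to the end of its current part at each step. Likewise, the backward walk from the sink reaches the shared node within $O(\log n)$ steps with probability at least $1/2$. At some step it is therefore there with probability $\Omega(1/\log n)$, and it next spreads uniformly over the first part. The normalised minimax fidelity is thus $\Omega(1/\log n)$. Both measures rate this graph almost as highly as the fully connected one.

In the other direction, low fragility allows fast mixing towards any sink $\tau$ after pruning. By Theorem 4.1, every earlier node reaches $\tau$ in $O(\kappa\log^3n)$ edges. Keep only each node's self-edge and its first edge on a shortest path to $\tau$. The resulting graph on $[0,\tau]$ has mixing time $O(\kappa\log^3n)$.

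## 5 The Extender Profile: Retrieval at Every Length

A general extender may have infinite fragility, and its surviving long path may move from place to place as we delete nodes. We therefore let the graph determine its own contexts. Define the **retrieval capacity**

$$\operatorname{cap}(m)=\sup N/\ell,$$

over all layouts of length $m$, where $\ell$ is the load of the layout. It counts the slots served per bit of node memory.

**Theorem 5.1.** *For every feedforward graph, every integer $1\le m\le n$ and every $0<\varepsilon\le1$,*

$$\Omega\Big(\frac{\varepsilon}{\log^5n}\Big)\operatorname{ext}\big((1+\varepsilon)m\big)\ \le\ \operatorname{cap}(m)\ \le\ \frac3\varepsilon\operatorname{ext}\big((1-\varepsilon)m\big).$$

### 5.1 From Long Paths to Short Distances

The *diameter* of a context is $\max_{a<b}\operatorname{dist}_x(v_a,v_b)$. The main step is that an extender contains a long context of small diameter, wherever a limited budget of length is placed.

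**Theorem 5.2.** *There is $\alpha=O(\varepsilon^{-1}\log^4n)$ such that, for $m$ and $\varepsilon$ as above and any lengths $x$, either some context of $m+1$ nodes has diameter at most 1, or*

$$\operatorname{ext}\big((1+\varepsilon)m\big)\le\alpha\|x\|.$$

To prove this, we score each path by its number of edges, less a penalty for the distances it spans at dyadic scales. If no long context has small diameter, all scores are at most $(1+\varepsilon)m$. We round the penalties at random, so that extending a best path usually leaves them unchanged. After deleting the exceptional nodes, the best score increases by at least one along every edge, which bounds the depth. Appendix C gives the full proof.

### 5.2 From Short Distances to Low Load

We spread contexts over the graph by the exponential-weights method (Plotkin et al., 1995).

**Lemma 5.3.** *Flows are chosen one at a time. Suppose that whenever we specify lengths $x$ with $\|x\|\le\sigma$, the next flow can be chosen with value at most $F$ and congestion at most $c$, using paths of $x$-length at most 2. Then we can ensure that the sum of the first $T$ flows has congestion at most $c\log n+6TF/\sigma$, and that all paths have at most $4n/\sigma$ edges.*

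*Proof.* Let $f(v)$ be the flow entering $v$ so far, and put $\Phi=\sum_v2^{f(v)/c}$. Specify

$$x(v)=\frac\sigma2\Big(\frac{2^{f(v)/c}}\Phi+\frac1n\Big).$$

The second term gives the bound on edges. If the next flow adds $f'(v)$ at $v$, then $\sum_vx(v)f'(v)\le2F$. Since $2^z\le1+z$ on $[0,1]$, the potential $\Phi$ grows by a factor of at most $1+4F/(\sigma c)$. Finally $2^{f(v)/c}\le n\exp(4TF/(\sigma c))$, which gives the claim. ∎

*Proof of Theorem 5.1.* The upper bound follows from Proposition 3.1.

For the lower bound, put $\sigma=\operatorname{ext}((1+\varepsilon)m)/(2\alpha)$, which we may assume is positive. Whenever $\|x\|\le\sigma$, Theorem 5.2 supplies a context of $m+1$ nodes and diameter at most 1. Route its harmonic demand on shortest paths. The value and congestion are both at most $2m\Lambda$.

By Lemma 5.3, we can choose $T$ such contexts with total congestion

$$c\le2m\Lambda\log n+12Tm\Lambda/\sigma.$$

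Drop the first node of each context, leaving $Tm$ slots. Each of these slots received a unit of flow from its predecessor, so no node has more than $c$ slots. Lemma 3.2 gives load at most $25c+\log n+1$. Letting $T\to\infty$ yields $\operatorname{cap}(m)\ge\sigma/(300\Lambda)$. ∎

## 6 Disjoint Heads and Narrow Networks

Theorem 5.1 may use many overlapping heads, and hence wide states. To obtain narrow networks we need disjoint heads. Small diameter is then insufficient, because all short paths of a context might pass through a single node.

We instead seek contexts in which pairs of nodes have *many* nearby midpoints. We find them by splitting the graph recursively into clusters, over $j$ levels.

**Theorem 6.1.** *Let $1\le j\le\log n$ be an integer, and let $D\ge1$ satisfy $\operatorname{ext}(D)\ge1$. There is a layout with pairwise disjoint heads whose length and number of slots satisfy*

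$$m\ge\frac{D}{(c_1\log n)^{3j+1}},\qquad N\ge\frac{\operatorname{ext}(D)}{4\Lambda},$$

*where $c_1$ is an absolute constant. On this layout, every pattern of in-degree $d$ is solved with*

$$\text{load } O\big(dj^2n^{2/j}\log^4n\big)\frac N{\operatorname{ext}(D)}\qquad\text{and}\qquad O\big(jn^{1/j}\log^2n\big)\frac n{\operatorname{ext}(D)}\text{ layers}.$$

The proof is in Appendix D. For $j=\lceil\sqrt{\log n/\log\log n}\,\rceil$, the losses in length and capacity are both $2^{O(\sqrt{\log n\log\log n})}$. With Proposition 3.1, this extends Theorem 5.1 to disjoint heads up to factors $n^{o(1)}$. A larger $j$ gives an exact characterisation at the level of exponents.

**Corollary 6.2.** *Fix $0<\delta\le1$. For a sequence of feedforward graphs with $n\to\infty$, the following are equivalent. In both, $n$ is sufficiently large and the polylogarithms may depend on $\delta'$.*

1. *For every $0<\delta'<\delta$, we have $\operatorname{ext}(n^{\delta'})\ge n/\mathrm{polylog}\,n$.*
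2. *For every $0<\delta'<\delta$, there are disjoint heads of length at least $n^{\delta'}$, covering $n/\mathrm{polylog}\,n$ nodes, on which every pattern of in-degree 1 is solved with polylogarithmic load and polylogarithmically many layers.*

*Proof.* Put $\eta=(\delta-\delta')/2$. Given (1), apply Theorem 6.1 with $D=n^{\delta'+\eta}$ and $j=\lfloor\eta\log n/(4\log\log n)\rfloor$. For large $n$, we have $(c_1\log n)^{3j+1}\le n^\eta$ and $n^{1/j}=(\log n)^{O(1/\eta)}$.

Given (2), take heads of length $m\ge n^{\delta'+\eta}$. Proposition 3.1 gives $\operatorname{ext}(n^{\delta'})\ge\operatorname{ext}(m/2)\ge N/(6\ell)$. ∎

## 7 Conclusions

For simultaneous retrieval, extenders play the role among feedforward graphs that expanders play among undirected ones. Up to the factors stated above, the only cause of over-squashing is a small set of nodes whose deletion shortens every long path. Our upper bounds only copy bits, while our lower bounds allow arbitrary computation, so more elaborate messages can gain at most these factors.

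We have not shown that our powers of $\log n$ are optimal. It also remains open whether both losses in Theorem 6.1 can be polylogarithmic at once, and whether a trained model finds the routes that the graph provides.

## A. Covering Every Path by a Few Balls

The next lemma is used in Appendices B and D. It adapts the exponential shifts of Miller et al. (2013; 2015). Splitting directed paths according to random pivots also appears in Jambulapati et al. (2019).

**Lemma A.1.** *There is an absolute constant $c_0$ with the following property. Put $K=c_0\log^2n$. Take a feedforward graph on at most $n$ nodes, lengths $y$, a set of nodes $A$, and $r>0$. Then there are a set $S$ with $|S|\le c_0\|y\|\log n/r$ and maps $p,q:A\setminus S\to A$ such that:*

1. *$\operatorname{dist}_y(p(v),v)\le r$ and $\operatorname{dist}_y(v,q(v))\le r$ for all $v\in A\setminus S$;*
2. *every path avoiding $S$ splits into at most $K$ subpaths, on each of which $(p,q)$ is constant over the nodes of $A$.*

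*Proof.* We first construct $p$. Put $\lambda=(3\ln n+1)/r$. Independently draw $E_w\sim\mathrm{Exp}(1)$ for $w\in A$, and a uniform $\theta\in[0,1)$. For each $w\in A$ that reaches $v$, define the score

$$s_w(v)=E_w-\lambda\operatorname{dist}_y(w,v).$$

Let $\mathcal N(v)$ be the set of $w$ whose score at $v$ is within 2 of the largest.

We claim that $\Pr[|\mathcal N(v)|>t]\le(1-e^{-2})^t$. Condition on which $t$ scores are largest and on the values of all the others. By memorylessness, each of the top $t$ exceeds the $(t+1)$-th by more than 2 with probability at least $e^{-2}$, independently. This proves the claim, and gives $\mathbb E|\mathcal N(v)|\le e^2$.

Delete $v$ if $\lambda y(v)\ge1$, or if some $w\in\mathcal N(v)$ has

$$\lfloor s_w(v)+\theta\rfloor\ne\lfloor s_w(v)+\lambda y(v)+\theta\rfloor.$$

The expected number of deletions is at most $(1+e^2)\lambda\|y\|$. We can therefore fix an outcome with at most twice that many deletions, all $E_w\le3\ln n$, and all $|\mathcal N(v)|=O(\log n)$.

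Let $\mu(v)$ be the maximum of $0$ and the integers $\lfloor s_w(v)+\theta\rfloor$, and put

$$P(v)=\{w:\lfloor s_w(v)+\theta\rfloor=\mu(v)\}\subseteq\mathcal N(v).$$

Consider an edge $(u,v)$ with $v$ undeleted. We claim that $\mu(u)\le\mu(v)$, and that equality implies $P(u)\subseteq P(v)$. This is clear if $P(u)$ is empty, since then $\mu(u)=0$. Otherwise take $w\in P(u)$, and note that $s_w(u)\le s_w(v)+\lambda y(v)$.

- If $w\in\mathcal N(v)$, the deletion rule gives $\mu(u)\le\lfloor s_w(v)+\theta\rfloor\le\mu(v)$.
- If $w\notin\mathcal N(v)$, some score at $v$ exceeds $s_w(u)+1$, so $\mu(v)>\mu(u)$.

The claim follows. Since $\mu$ and $|P|$ are both $O(\log n)$, the set $P$ changes $O(\log^2n)$ times along any surviving path. For $v\in A$, the set $P(v)$ is nonempty, and its members satisfy $\lambda\operatorname{dist}_y(w,v)\le E_w+1\le\lambda r$. Take $p(v)=\min P(v)$.

To construct $q$, delete the at most $2\|y\|/r$ nodes with $y(v)>r/2$. Apply the same argument to the reversal of the remaining graph, with radius $r/2$. Reversing a path changes its length by at most $r/2$. Finally, take the union of the deleted sets and the common refinement of the two splittings. ∎

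## B. Proof of Theorem 4.1

We show that the harmonic demand on $\mathcal V$ can be routed with congestion $O(\kappa\log^4n)$ on paths of $L=O(\kappa\log^3n)$ edges. Lemma 3.2 then completes the proof.

By linear programming duality and continuity, it suffices to find, for all strictly positive lengths $x$, paths $P_{ab}$ from $a$ to $b$ with at most $L$ edges such that

$$\sum_{a<b}\frac{\operatorname{len}_x(P_{ab})}{b-a}\le O(\kappa\log^4n)\|x\|.\tag{1}$$

For an interval $I$, put $\bar x_I=x(I)/|I|$, and let $y_I=x+\bar x_I$ on $I$. Then $y_I(I)=2\bar x_I|I|$. A path in $I$ of $y_I$-length at most $\Gamma\bar x_I$ has at most $\Gamma$ edges and $x$-length at most $\Gamma\bar x_I$.

Fragility passes to intervals. For $S\subseteq I$, a longest path of $\mathcal G-S$ restricts to a path that misses at most $\kappa|S|$ nodes of $I$.

**Large sets are close.** Let $A,B\subseteq I$ each have at least $s>0$ nodes, with $A$ entirely before $B$. Put $g(v)=\operatorname{dist}_{y_I}(A,v)$. For $0\le r<\operatorname{dist}_{y_I}(A,B)$, the set

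$$S_r=\{v\in I:g(v)-y_I(v)\le r<g(v)\}$$

meets every path from $A$ to $B$. A path avoiding $S_r$ therefore misses all of $A$ or all of $B$, so $|S_r|\ge s/\kappa$. Integrating over $r$ gives

$$\operatorname{dist}_{y_I}(A,B)\le2\kappa\bar x_I|I|/s.\tag{2}$$

**Every interval has a hub.** Consider balls in $\mathcal G[I]$ of $y_I$-radius $r=10c_0\kappa\bar x_I\log n$. Let $A$ be the set of nodes whose out-ball has fewer than $|I|/(5K)$ nodes.

Lemma A.1 gives a set $S$ with $\kappa|S|\le|I|/5$, so some path avoiding $S$ misses at most $|I|/5$ nodes. The nodes of $A$ on this path lie in at most $K$ out-balls centred in $A$. Hence $|A|\le2|I|/5$.

The same bound holds for in-balls. Some node therefore has both balls of size at least $|I|/(5K)$, and we call it the hub of $I$.

**Chaining.** Split $[a,b]$ into intervals whose sizes start at 1 at both ends and double towards the middle. Merge the remainder into a central interval. If $b-a\le4$, use singletons instead. There are $O(\log n)$ intervals, and adjacent sizes differ by at most a constant factor. The first hub is $a$ and the last is $b$.

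For adjacent intervals $I,I'$, apply (2) in $I\cup I'$ to the out-ball of the first hub and the in-ball of the second. This joins the hubs by a path with $O(\kappa K)$ edges and $x$-length $O(\kappa K)(\bar x_I+\bar x_{I'})$.

Let $P_{ab}$ be the concatenation of these paths. It has $O(\kappa\log^3n)$ edges. Each interval $I$ lies within $2|I|$ positions of $a$ or $b$, and each scale occurs $O(1)$ times. Therefore

$$\operatorname{len}_x(P_{ab})\le O(\kappa K)\big(X(a)+X(b)\big),\qquad X(v)=\sum_{i=0}^{\Lambda+1}2^{-i}\,x\big([v-2^i,v+2^i]\cap\mathcal V\big).$$

We have $\sum_vX(v)=O(\log n)\|x\|$, and the harmonic demand at each node totals at most $2\Lambda$. This proves (1). ∎

## C. Proof of Theorem 5.2

Let $J\ge2$ be the least integer with $2^J>2m$. Suppose the first alternative fails, and multiply $x$ by $2J$. Then no context of $m+1$ nodes has diameter at most $2J$. For these rescaled lengths, we will delete $O(\varepsilon^{-1}J^2\log n)\|x\|$ nodes, which suffices.

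**Blocks.** Call a path $P=(v_0,\dots,v_t)$ *admissible* if $t\le2m$. For $0\le i<J$, its *level-$i$ blocks* are the pairs

$$\big(v_{a2^i},\,v_{\min((a+1)2^i,\,t)}\big),\qquad0\le a\le\lfloor t/2^i\rfloor.$$

The last block at each level is *open*, and its two ends may coincide. Define

$$\operatorname{cost}(P)=\sum_{i<J}2^{i+1}\sum_{\text{level-}i\text{ blocks }(p,q)}\operatorname{dist}_x(p,q).$$

We claim that

$$\operatorname{cost}(P)\ge t+1-m.\tag{3}$$

Whenever the level-$i$ block with index $a$ has distance greater than 1, mark the $2^{i+1}$ indices in the dyadic parent of $[a2^i,(a+1)2^i)$. At most $\operatorname{cost}(P)$ indices are marked.

For unmarked $s<s'\le t$, split $[s,s')$ into maximal dyadic intervals. There are at most $2J$ of them, and the parent of each contains $s$ or $s'$. Each therefore corresponds to a block of distance at most 1, so $\operatorname{dist}_x(v_s,v_{s'})\le2J$. Thus at most $m$ of the indices $0,\dots,t$ are unmarked, which proves (3).

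**Scores.** Put

$$b=\ln(4nJ),\qquad\gamma=\frac{\varepsilon}{4J(b+1)},\qquad\lambda=\frac6\gamma.$$

For each node $p$ and level $i$, independently draw a uniform $\theta_{p,i}\in[0,1)$ and $B_{p,i}\sim\mathrm{Exp}(1)$. The *bonus* of a level-$i$ block $(p,q)$ is $B_{p,i}$ if it is open, and $b$ otherwise. Define

$$\operatorname{score}(P)=t+\gamma\sum_{i<J}2^i\sum_{\text{level-}i\text{ blocks }(p,q)}\Big(\text{bonus}-\big\lfloor\lambda\operatorname{dist}_x(p,q)+\theta_{p,i}\big\rfloor\Big).$$

Let $\Psi(v)$ be the best score of an admissible path ending at $v$. The one-node path shows that $\Psi(v)\ge0$.

Let $\mathcal H$ be the event that all $B_{p,i}\le b$. It has probability at least $3/4$. The sum of $2^i$ over all blocks of $P$ is at most $Jt+2^J\le4mJ$. On $\mathcal H$, inequality (3) therefore gives

$$\operatorname{score}(P)\le t-3\operatorname{cost}(P)+\varepsilon m\le t-3\max(0,t+1-m)+\varepsilon m.$$

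It follows that $\Psi\le(1+\varepsilon)m-1$, and that paths with $t=2m$ have negative score.

**Deletions.** Suppose $v$ has an in-neighbour other than itself. Let $P_v$ be a best-scoring admissible path among those ending at such an in-neighbour. Let $p_i$ be the start of its open level-$i$ block. This node is almost surely independent of how ties are broken, because the open bonuses have continuous distributions.

For $p$ that reaches $v$, let $\mathrm{Bad}(p,v)$ be the set of $\theta\in[0,1)$ with

$$\lfloor\lambda\operatorname{dist}_x(p,v)+\theta\rfloor\ne\lfloor\lambda(\operatorname{dist}_x(p,v)-x(v))+\theta\rfloor.$$

This set has measure at most $\lambda x(v)$. Put $v$ in $S$ if $\theta_{p_i,i}\in\mathrm{Bad}(p_i,v)$ for some $i$.

**The depth is small.** Assume $\mathcal H$, let $v\notin S$, and let $P_v$ end at $u$. Its score is nonnegative, so it has fewer than $2m$ edges. Appending $v$ thus gives an admissible path.

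At level $i$, the block $(p_i,u)$ becomes $(p_i,v)$. Its rounded penalty does not increase, since $\operatorname{dist}_x(p_i,v)-x(v)\le\operatorname{dist}_x(p_i,u)$ and $v\notin S$. Either the block stays open, or its bonus rises to $b$ and a new open block $(v,v)$ appears. The new block has zero penalty and nonnegative bonus.

The score therefore rises by at least 1. Hence $\Psi(v)\ge\Psi(u')+1$ for every in-neighbour $u'\ne v$, and $\operatorname{depth}(\mathcal G-S)\le(1+\varepsilon)m$.

**Few nodes are deleted.** The node $p_i$ depends on the shifts, so $\theta_{p_i,i}$ need not be uniform. The bonuses limit this bias, as in the analysis of Report Noisy Max (Dwork & Roth, 2014).

Fix $v$, $i$ and a possible value $p$ of $p_i$. Condition on all variables except $\theta=\theta_{p,i}$ and $B=B_{p,i}$. Among the candidates for $P_v$, those whose open level-$i$ block starts at $p$ have best score $\gamma2^i(B+F(\theta))$. The others have best score $\gamma2^iF'(\theta)$. Neither $F$ nor $F'$ depends on $B$.

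A path has at most one level-$i$ block starting at $p$. So $F$ and $F'$ are nonincreasing, and each varies by at most 1. Their difference also varies by at most 1. It follows that

$$\pi(\theta)=\Pr[p_i=p\mid\theta]=\min\big(1,e^{F(\theta)-F'(\theta)}\big)$$

varies by a factor of at most $e$. If there are no other candidates, then $\pi=1$ and the same holds. Integrating over $\mathrm{Bad}(p,v)$ and removing the conditioning gives

$$\Pr\big[p_i=p,\ \theta_{p,i}\in\mathrm{Bad}(p,v)\big]\le e\lambda x(v)\Pr[p_i=p].$$

Summing over $p$, $i$ and $v$ yields $\mathbb E|S|\le eJ\lambda\|x\|$. With positive probability, $\mathcal H$ holds and

$$|S|\le2eJ\lambda\|x\|=O(\varepsilon^{-1}J^2\log n)\|x\|.\qquad∎$$

## D. Proof of Theorem 6.1

### D.1 Finding One Context

Fix a set $U$ of *terminals*, lengths $x$, a real $c>0$, and a power of two $2\le k\le2n$. A *unit demand* is a nonnegative demand on pairs $u<v$ whose total at each node is at most 1.

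Call a set *$j$-linked* if every unit demand on it can be routed in $\mathcal G$ with congestion at most $2jkc$, using paths of $x$-length at most 2. Sets of size at most one are 0-linked, and subsets of $j$-linked sets are $j$-linked. Let $\omega_j(X)$ be the largest size of a $j$-linked subset of $X\cap U$. It is monotone in both $j$ and $X$.

**Lemma D.1.** *There are $\alpha_1=O(k\log n)$ and $\beta=O(\log^3n)$, depending only on $k$ and $n$, with the following property. If $X\subseteq\mathcal V$ contains at most $k^j$ terminals, then there is $S\subseteq X$ with*

$$|S|\le j\alpha_1\big(x(X)+|X\cap U|/c\big)$$

*such that every path of $\mathcal G[X]-S$ contains at most $\beta^j\omega_j(X)$ terminals.*

*Proof.* We use induction on $j$. The cases $j=0$ and $X\cap U=\emptyset$ are immediate. Otherwise put $W=X\cap U$ and $\omega=\omega_j(X)\ge1$.

**Step 1: pairs with many midpoints can be routed.** Consider flows $f$ in $\mathcal G[X]$ between distinct terminals, with at most $1/|W|$ per pair and congestion at most $c$. Maximise $\sum_Pf(P)(1-\operatorname{len}_x(P))$. The dual programme is

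$$\min\ c\|z\|+\sum_{u<w}\frac{\mu_{uw}}{|W|}\quad\text{subject to}\quad\operatorname{len}_z(P)+\mu_{uw}\ge1-\operatorname{len}_x(P),$$

with $z,\mu\ge0$ and one constraint for each path $P$ from a terminal $u$ to a terminal $w$. The optimum is at most $|W|$, so an optimal $z$ has $\|z\|\le|W|/c$.

Put $y=x+z$ on $X$. From now on, distances refer to $y$ in $\mathcal G[X]$. If $u<w$ and $\operatorname{dist}(u,w)<1$, then $\mu_{uw}>0$. By complementary slackness, an optimal flow sends the full amount $1/|W|$ from $u$ to $w$. It uses no path of $x$-length greater than 1.

Call a pair of terminals $u<v$ *wide* if at least $|W|/k$ terminals $w$ satisfy $\operatorname{dist}(u,w)<1$ and $\operatorname{dist}(w,v)<1$. Given a unit demand on wide pairs, split each demand evenly over these midpoints. Any pair of terminals then carries at most $k/|W|$ as a first leg and at most $k/|W|$ as a second leg. So the demand is routed with congestion at most $2kc$ on paths of $x$-length at most 2.

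This has the following consequence.

> (∗) Let $C_1,\dots,C_t\subseteq W$ be $(j-1)$-linked, each entirely before the next. If all pairs from different sets are wide, then $\sum_a|C_a|\le\omega$.

Indeed, demands inside different sets are routed in disjoint intervals. Adding the demands between sets shows that the union is $j$-linked.

**Step 2: two potentials.** Put $r=1/(8k)$. For $p,q\in X$, define the *lens*

$$I(p,q)=\{v\in X:\operatorname{dist}(p,v)\le r,\ \operatorname{dist}(v,q)\le r\}.$$

If it is nonempty, then $\operatorname{dist}(p,q)\le2r$. Call it *fat* if it contains at least $|W|/k$ terminals other than $p$.

A *route* to $v$ is a sequence of nonempty lenses $I(p_1,q_1),\dots,I(p_t,q_t)$ whose even-numbered members are fat, and whose total gap

$$g=\sum_{a<t}\operatorname{dist}(q_a,p_{a+1})+\operatorname{dist}(q_t,v)$$

is finite. An odd-numbered lens $I$ earns $k\,\omega_{j-1}(I)/\omega$, and an even-numbered lens earns 1. The *value* of the route is its total earnings minus $4kg$. The empty route has value 0.

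Every route has value at most $2k$. To see this, note that the intervals $(p_a,q_a]$ are disjoint. So there are at most $k$ even-numbered lenses, and $t\le2k+1$. Greedily divide the route into at most $1+4g$ segments, each with internal gap at most $1/4$.

Within a segment, the distance from a node of one lens to a node of any later lens is at most $1/4+4kr<1$. Any two odd-numbered lenses have a fat lens between them. They are therefore strictly ordered, and all terminal pairs across them are wide. By (∗), the odd-numbered lenses of a segment earn at most $k$ in total. The value is thus at most $k+k(1+4g)-4kg=2k$.

Let $\psi^-(v)$ and $\psi^+(v)$ be the best values of routes to $v$ with an even and an odd number of lenses, respectively. Extending routes gives

$$\psi^\pm(u)\le\psi^\pm(v)+4k\,y(v)\qquad\text{for every edge }(u,v)\text{ of }\mathcal G[X],\tag{4}$$

$$\psi^+(q)\ge\psi^-(p)+k\,\omega_{j-1}(I(p,q))/\omega\qquad\text{for every nonempty lens},\tag{5}$$

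$$\psi^-(q)\ge\psi^+(p)+1\qquad\text{for every fat lens}.\tag{6}$$

Taking $p=q$ in (5) shows that $0\le\psi^-\le\psi^+\le2k$.

**Step 3: zones.** For $\theta\in[0,1)$, put $a^\pm(v)=\lfloor\psi^\pm(v)+\theta\rfloor$. Delete $v$ if adding $4k\,y(v)$ inside the floor changes $a^-(v)$ or $a^+(v)$. For some $\theta$, this deletes at most $8k\|y\|$ nodes. By (4), both $a^-$ and $a^+$ are nondecreasing along surviving paths.

For a dyadic interval $Q\subseteq\{0,\dots,4k-1\}$, let the *zone* $X_Q$ consist of the surviving nodes $v$ for which $Q$ is the smallest dyadic interval containing $a^-(v)$ and $a^+(v)$. If $|Q|>1$, this means that $a^-(v)$ lies in the left half of $Q$ and $a^+(v)$ lies in the right half. By monotonicity, a surviving path meets each zone in at most one contiguous subpath.

Let $I(p,q)$ be a nonempty lens with $p,q\in X_Q$. We have $a^-(q)\le a^+(p)$, so by (6) the lens is not fat. It contains fewer than $|W|/k+1$ terminals, and hence at most $k^{j-1}$. We also have $\psi^+(q)-\psi^-(p)<|Q|$, so (5) gives

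$$\omega_{j-1}(I(p,q))\le|Q|\,\omega/k.\tag{7}$$

**Step 4: recursion.** Apply Lemma A.1 to each $\mathcal G[X_Q]$, with $A=X_Q$ and radius $r$. Group the surviving nodes into *clusters* according to their pair $(p,q)$. Each cluster lies in a lens with both ends in its zone. It therefore contains at most $k^{j-1}$ terminals, and we apply the induction hypothesis to it with the original lengths $x$.

The deletions before recursion number $O(k\log n)\|y\|\le\alpha_1(x(X)+|W|/c)$. The clusters are disjoint, so the recursive deletions add at most $(j-1)\alpha_1(x(X)+|W|/c)$.

Within each zone, a surviving path splits into at most $K$ subpaths, each inside one cluster. By (7), its total number of terminals is at most

$$\sum_QK\beta^{j-1}\frac{|Q|\,\omega}k=4K(\log k+3)\,\beta^{j-1}\omega.$$

Taking $\beta=4K(\log k+3)$ completes the induction. ∎

### D.2 Packing Disjoint Contexts

Let $s=\operatorname{ext}(D)$, and let $k$ be the power of two with $n^{1/j}\le k<2n^{1/j}$.

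We first find a nonempty set $U_0$ with the following property.

> (∗∗) Whenever $U\subseteq U_0$ has $|U|\ge|U_0|/2$ and $|S|\le s/(2\Lambda)$, some path of $\mathcal G-S$ contains more than $D/\Lambda$ nodes of $U$.

Suppose there is no such set. Starting from $\mathcal V$, repeatedly remove a subset $U$ that violates the property, and record the corresponding $S$. After at most $\Lambda$ rounds no nodes remain. The recorded sets contain at most $s/2$ nodes in total, and deleting them leaves depth at most $D$. This contradicts the definition of $s$.

Taking $S=U=U_0$ in (∗∗) shows that $|U_0|>s/(2\Lambda)$. Now put

$$\sigma=\frac s{4\Lambda j\alpha_1},\qquad c=\frac{|U_0|}\sigma,\qquad m=\Big\lfloor\frac D{\Lambda\beta^j}\Big\rfloor+1.$$

This $m$ satisfies the stated bound, since $\beta=O(\log^3n)$.

We select heads one at a time, for as long as the unused part $U$ of $U_0$ has at least $|U_0|/2$ nodes. Given lengths with $\|x\|\le\sigma$, apply Lemma D.1 with terminals $U$ and $X=\mathcal V$. It deletes at most $2j\alpha_1\sigma=s/(2\Lambda)$ nodes. By (∗∗), $\beta^j\omega_j(\mathcal V)>D/\Lambda$. So $U$ contains a $j$-linked set of $m$ nodes, which we take as the next head.

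Its harmonic demand is $2\Lambda$ times a unit demand. It can therefore be routed with congestion at most $4\Lambda jkc$ and value at most $m\Lambda$, on paths of $x$-length at most 2. We specify the lengths as in Lemma 5.3.

When the process stops, the heads cover $N>|U_0|/2>s/(4\Lambda)$ nodes. In particular, $c<2N/\sigma$. By Lemma 5.3, the total congestion is at most

$$4\Lambda jkc\log n+6N\Lambda/\sigma=O\big(j^2k^2\log^4n\big)\,N/s,$$

and every path has at most $4n/\sigma=O(jk\log^2n)\,n/s$ edges.

Finally, apply Lemma 3.2. Each node has at most one slot, and the additive term $\log n+2$ is absorbed because $N/s>1/(4\Lambda)$. This gives the stated load and number of layers. ∎
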